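# Optimal Online Ranking with Unknown Position Bias in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning to rank in the position-based model, where a click probability is the product of an unknown item attractiveness and an unknown position bias. Every consistent policy has regret at least $(C^*-o(1))\log T$ for an instance-dependent constant $C^*$. The algorithm of Komiyama et al. (2017) attains this constant, but it needs global solutions of nonconvex programs. To our knowledge, it has remained open whether $C^*$ can be computed, or attained, in polynomial time. We answer both questions affirmatively. In logarithmic coordinates, the confusing alternatives are covered by polynomially many convex sets, which makes the lower bound a tractable convex program. We then construct an anytime algorithm with regret $C^*\log T+O((\log T)^{5/6})$, where the hidden constant is polynomial in the instance parameters. The guarantee holds at every instance, including those with ties, whether or not the order of the positions is known. We also give a closed form that determines $C^*$ up to a factor of one minus the largest click probability.

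## 1 Introduction

Many online services must choose which few items to display, and where. Consider a retailer with $K$ products and $L$ slots on its front page. A product that receives few clicks may be unappealing, or it may sit in a slot that few visitors look at. The retailer can separate these explanations only by moving products around, and each such experiment loses clicks.

The same difficulty appears in web search, advertising and recommendation. A standard description is the *position-based model* (Craswell et al., 2008), in which item $i$ in position $l$ is clicked with probability $\theta_i\kappa_l$.

Much depends on what is assumed about the biases $\kappa_l$. Some work treats them as known (Lagrée et al., 2016). For a vertical list it is more realistic to know only their order (Komiyama et al., 2017). For a two-dimensional layout even the order may be unknown (Gauthier et al., 2021). We treat the last two cases together.

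The smallest possible asymptotic regret is $C^*\log T$, where $C^*$ is the value of an oracle problem (Graves & Lai, 1997; Komiyama et al., 2017). The oracle seeks the cheapest exploration that rules out every model in which another list is better. The obstacle to using it is computational. The models are rank-one matrices, which form a nonconvex set, and the divergence is not jointly convex in $(\theta,\kappa)$. Existing policies therefore either rely on nonconvex optimization or are not known to attain $C^*$.

**Contributions.** We show that statistical optimality and computational efficiency are compatible in this model.

1. The constant $C^*$ can be computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem 4.5).
2. An anytime policy attains $C^*$ at every instance, with a finite-time bound (Theorem 6.4). Its planning and testing over $T$ rounds take $\mathrm{poly}(K,\log T)$ time in total. Neither the optimal list nor the optimal exploration has to be unique.
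3. An explicit sum of at most $K-1$ terms determines $C^*$ up to a factor of $1-\max_{i,l}\theta_i\kappa_l$ (Theorem 4.2).

**Organization.** Section 2 discusses earlier work, and Section 3 gives the model and the lower bound. Section 4 studies the oracle problem. Sections 5 and 6 give the algorithm and its guarantees, and Section 7 works through examples. Proofs are in the appendices.

## 2 Related Work

### 2.1 Online Ranking in the Position-Based Model

Lagrée et al. (2016) derive the regret lower bound for known biases. It is a sum of one term per suboptimal item, and ordering the best $L$ items contributes nothing to it.

Closest to our work, Komiyama et al. (2017) consider unknown biases in a known order. They derive the lower bound and propose the PMED algorithm. They prove that a variant is asymptotically optimal when the parameters are distinct and the optimal exploration is unique. PMED requires nonconvex optimization, for which they propose cutting planes and a biconvex relaxation, without a polynomial-time guarantee of global optimality.

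Efficient algorithms with logarithmic regret include TopRank (Lattimore et al., 2018), GRAB (Gauthier et al., 2021), UniRank (Gauthier et al., 2022) and the method of Chen et al. (2022). Their guarantees do not match $C^*$ in general. Chen et al. (2026) obtain minimax rates for position effects in a multinomial logit model, which has different feedback.

### 2.2 Structured Bandits and Oracle Allocations

General methods attain the Graves–Lai bound given a solver for the oracle problem or its inner minimization (Combes et al., 2017; Degenne et al., 2020; Dong & Ma, 2023; Wagenmaker & Foster, 2023). Tractable formulations exist for convex model classes (Van Parys & Golrezaei, 2024) and for several combinatorial semi-bandits with unrelated means (Cuvelier et al., 2021). Rank-one matrices fall in neither category.

Our proofs use several existing techniques. Goldberger & Rudi (2026) split the alternatives in top-$k$ identification from pairwise comparisons into half-spaces indexed by *boundary pairs*, each with a convex KL projection. We use this decomposition and its name. Concavity of the binomial log-likelihood under a logarithmic link is classical (Wedderburn, 1976). Our stages follow the estimate, test and commit scheme of Dong & Ma (2023), and our statistic is the split likelihood ratio of Wasserman et al. (2020).

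## 3 Model and Lower Bound

### 3.1 Position-Based Model

There are $K\ge2$ items and $L\le K$ positions. A *list* is an injection $A:[L]\to[K]$. We identify it with the $K\times L$ matrix that has ones in the *cells* $(A(l),l)$ and zeros elsewhere. In each round the learner shows a list and observes an independent Bernoulli click in each of its cells. Cell $(i,l)$ has mean $\mu_{il}=\theta_i\kappa_l$.

The learner knows that $\mu$ lies in a class $\mathcal M$, which is one of the following.

- *Unknown order:* all rank-one matrices with entries in $(0,1)$.
- *Known order:* those among them with $\kappa_1\ge\dots\ge\kappa_L$.

All statements apply to both classes. For the analysis, we label and normalize the true instance so that
$$1>\theta_1\ge\dots\ge\theta_K>0,\qquad 1=\kappa_1\ge\dots\ge\kappa_L>0 .$$
The identity list $A(l)=l$ is then optimal.

Let $\Delta$ be the smallest of $\theta_K\kappa_L$, $1-\theta_1$, the nonzero differences $|\kappa_l-\kappa_{l'}|$, and the nonzero differences $|\theta_i-\theta_j|$ with $i\le L$. Throughout, **$H$ denotes a positive quantity bounded by $(K/\Delta)^{c}$ for a universal constant $c$.** Its value may change between occurrences.

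### 3.2 Regret

An *allocation* is a nonnegative combination of lists. By Birkhoff's theorem, allocations form the cone $\mathcal Q$ of nonnegative matrices whose columns have a common sum $|q|$ and whose rows sum to at most $|q|$. For any matrix $p$ of means, define
$$\mathrm{reg}(q;p):=|q|\max_A\langle A,p\rangle-\langle q,p\rangle .$$
This is nonnegative and linear in $q$.

A policy that shows $A_1,A_2,\dots$ has regret $R_\mu(T):=\mathbb E\sum_{t\le T}\mathrm{reg}(A_t;\mu)$. It is *consistent* if $R_\nu(T)=o(T^a)$ for all $\nu\in\mathcal M$ and $a>0$.

**Lemma 3.1.** *(a) For a positive rank-one matrix, the optimal lists are exactly those obtained by sorting items and positions in decreasing order, with any tie-breaking, and matching the first $L$ items to the positions in order. (b) Every list that is not optimal for $\mu$ has $\mathrm{reg}(A;\mu)\ge\Delta^2$.*

### 3.3 Information-Theoretic Lower Bound

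Let $d$ be the Bernoulli KL divergence, and set
$$\ell_q(p,\nu):=-\sum_{i,l}q_{il}\big[p_{il}\log\nu_{il}+(1-p_{il})\log(1-\nu_{il})\big],$$
$$D_q(p\|\nu):=\sum_{i,l}q_{il}\,d(p_{il},\nu_{il})=\ell_q(p,\nu)-\ell_q(p,p).$$
Let $\mathcal O$ be the set of cells used by at least one optimal list of $\mu$. These cells can be observed at no cost, so the confusing alternatives are
$$\Lambda:=\{\nu\in\mathcal M:\ \nu=\mu\text{ on }\mathcal O,\text{ and no list is optimal for both }\mu\text{ and }\nu\}.$$
Call $q\in\mathcal Q$ *feasible* if $D_q(\mu\|\nu)\ge1$ for all $\nu\in\Lambda$, and define
$$C^*:=\inf\{\mathrm{reg}(q;\mu):\ q\text{ feasible}\}.$$

**Theorem 3.2** (Graves & Lai, 1997; Komiyama et al., 2017). *Every consistent policy satisfies $\liminf_{T\to\infty}R_\mu(T)/\log T\ge C^*$.*

Appendix A gives the standard proof in a form that covers ties and unknown order.

## 4 Structure of the Oracle Problem

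Write $z_{il}=\log\nu_{il}$. In these coordinates $\mathcal M$ is convex. It is described by $z<0$, the equations $z_{il}-z_{i1}-z_{1l}+z_{11}=0$, and, for known order, $z_{1l}\ge z_{1,l+1}$. The functions $-z$ and $-\log(1-e^z)$ are convex on $z<0$, so $\ell_q(p,\nu)$ and $D_q(p\|\nu)$ are convex in $z$.

We call a straight segment in these coordinates a *log-segment*. Since $D_q(\mu\|\mu)=0$, moving $\nu$ toward $\mu$ along a log-segment cannot increase $D_q(\mu\|\nu)$.

### 4.1 Boundary Reduction

Arrange the items in a tree. For $s<L$, edge $s$ joins items $s$ and $s+1$. For $j>L$, edge $j$ joins items $L$ and $j$. Define
$$g_s:=\log\frac{\theta_s}{\theta_{s+1}},\quad h_s:=\log\frac{\kappa_s}{\kappa_{s+1}},\qquad g_j:=\log\frac{\theta_L}{\theta_j},\quad h_j:=\infty .$$
An edge $e$ is *free* if $g_e>0$ and $h_e>0$.

A positive rank-one matrix with the same diagonal as $\mu$ has parameters $\theta_i'=\theta_ie^{x_i}$ and $\kappa'_l=\kappa_le^{-x_l}$ for some $x$. It depends only on the increments $y_s=x_{s+1}-x_s$ and $y_j=x_j-x_L$, and we denote it by $\nu(y)$:
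$$\nu(y)_{il}=\mu_{il}\,e^{x_i-x_l}.$$
Thus showing item $i$ in position $l$ acts as a noisy comparison between items $i$ and $l$. Under $\nu(y)$,
$$\log\frac{\theta'_s}{\theta'_{s+1}}=g_s-y_s,\qquad \log\frac{\kappa'_s}{\kappa'_{s+1}}=h_s+y_s,\qquad \log\frac{\theta'_L}{\theta'_j}=g_j-y_j. \tag{1}$$

Let $\mathcal Y$ be the box in which $-h_e\le y_e\le g_e$ on free edges and $y_e=0$ on the other edges. For $y\in\mathcal Y$, (1) shows that the identity list is optimal for $\nu(y)$ and that the largest entry of $\nu(y)$ is $\mu_{11}=\theta_1$. In particular $\nu(y)\in\mathcal M$.

Let $\partial\mathcal Y$ consist of the points of $\mathcal Y$ with $y_e=g_e$ on some free edge. For unknown order, also include the points with $y_e=-h_e$ on some free edge.

**Lemma 4.1.** *An allocation $q$ is feasible if and only if $D_q(\mu\|\nu(y))\ge1$ for all $y\in\partial\mathcal Y$.*

### 4.2 A Closed-Form Approximation

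A free edge $s<L$ can be tested by swapping items $s$ and $s+1$. The information that this swap provides at the two ends of the edge's interval is
$$I_s^{\theta}:=d(\mu_{s+1,s},\mu_{s,s})+d(\mu_{s,s+1},\mu_{s+1,s+1}),$$
$$I_s^{\kappa}:=d(\mu_{s+1,s},\mu_{s+1,s+1})+d(\mu_{s,s+1},\mu_{s,s}).$$
Set $I_s:=I_s^\theta$ for known order and $I_s:=\min\{I_s^\theta,I_s^\kappa\}$ for unknown order. A free edge $j>L$ can be tested by showing item $j$ in the last position. Together these experiments cost
$$C_{\rm loc}:=\sum_{\text{free }s<L}\frac{(\theta_s-\theta_{s+1})(\kappa_s-\kappa_{s+1})}{I_s}+\sum_{\text{free }j>L}\frac{\kappa_L(\theta_L-\theta_j)}{d(\mu_{jL},\mu_{LL})}. \tag{2}$$

**Theorem 4.2.** *At every instance, $(1-\theta_1)\,C_{\rm loc}\le C^*\le C_{\rm loc}$.*

By Pinsker's inequality, every denominator in (2) is at least $2\Delta^4$. Hence $C^*\le H$.

### 4.3 Convex Formulation

A learner never knows the means on $\mathcal O$ exactly, so it needs alternatives that are defined without them.

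A *pattern* $\pi$ consists of an ordered partition of the items into blocks and an ordered partition of the positions into blocks. Any items that follow the block containing the $L$-th item form one last block. For known order, the position blocks are intervals in their natural order. The true pattern $\pi^*$ consists of the level sets of $\theta$ and $\kappa$, with all items below $\theta_L$ merged.

Let $F(\pi)$ be the family of lists obtained by ordering items and positions consistently with $\pi$ and matching them in order. By Lemma 3.1, $F(\pi^*)$ is the set of optimal lists of $\mu$.

A *boundary pair* is a pair of items in different blocks or, for unknown order, a pair of positions in different blocks. Let $\mathrm{Alt}(\pi)$ be the set of $\nu\in\mathcal M$ that tie or reverse some boundary pair. Sorting according to $\nu$ shows that
$$\nu\in\mathcal M\setminus\mathrm{Alt}(\pi)\ \Longrightarrow\ F(\pi)\text{ contains an optimal list of }\nu. \tag{3}$$
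In particular $\Lambda\subseteq\mathrm{Alt}(\pi^*)$. In the coordinates $z$, the set $\mathrm{Alt}(\pi)$ is a union of at most $K^2$ convex pieces, one per boundary pair. Define
$$\Gamma(q;p,\pi):=\inf_{\nu\in\mathrm{Alt}(\pi)}D_q(p\|\nu),$$
with $\inf\emptyset=\infty$. This is concave, nondecreasing and positively homogeneous in $q$.

The next lemma bounds the effect of dropping the equality constraints on $\mathcal O$.

**Lemma 4.3.** *Let $q$ be feasible, let $\nu\in\mathrm{Alt}(\pi^*)$, and put $\rho:=\max_{(i,l)\in\mathcal O}|\nu_{il}-\mu_{il}|$. Then*
$$D_q(\mu\|\nu)\ge1-28K^3(1+|q|)\,\rho/\Delta^2 .$$

For an integer $M\ge1$, let $\mathcal Q_M:=\{q\in\mathcal Q:\ |q|\le M,\ q_{il}\ge1/(KM)\text{ for all }i,l\}$.

**Proposition 4.4.** *For every $M\ge H$ there is $q\in\mathcal Q_M$ with $|q|\le M/2$, $\Gamma(q;\mu,\pi^*)\ge1$ and $\mathrm{reg}(q;\mu)\le C^*+H/M$.*

We can therefore replace the oracle problem by the convex program
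$$\min_{q\in\mathcal Q_M}\ \Phi_M(q;p,\pi),\qquad \Phi_M(q;p,\pi):=\mathrm{reg}(q;p)+M\big(1-\Gamma(q;p,\pi)\big)_+ . \tag{4}$$

**Theorem 4.5** (Polynomial-time oracle). *For rational inputs, each of the following can be computed in time polynomial in the input length and $\log(1/\varepsilon)$:*

*(a) $\inf_{\nu\in\mathrm{Alt}(\pi)}\ell_q(p,\nu)$ to within $\varepsilon$, when $q$ has positive entries and $p\in(0,1]^{K\times L}$;*

*(b) an $\varepsilon$-minimizer of (4), when $p\in(0,1)^{K\times L}$;*

*(c) $C^*$ to within $\varepsilon$.*

## 5 Algorithm

The algorithm runs in stages $m=1,2,\dots$ and keeps three separate sets of observations. *Pilot* data determine a pattern and an allocation. *Test* data measure the evidence for the pattern. *Exploitation* data are seen only by a standard subroutine. The pseudocode is at the end of this section.

### 5.1 Pilot Estimate

The $K$ cyclic shifts of a list cover every cell once. In stage $m$ we play them until each cell has $m^5$ pilot observations in total. If cell $(i,l)$ has received $X_{il}$ pilot clicks, set $\hat p_{m,il}:=(X_{il}+1)/(m^5+2)$.

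To form the pattern $\pi_m$, sort the items by the row averages of $\hat p_m$. Start a new block wherever consecutive averages differ by more than $1/m$, and merge all blocks after the one containing the $L$-th item. Split the positions in the same way using column averages, keeping their natural order when it is known.

### 5.2 Sampling Rule

Let $q_m$ minimize $\Phi_m(\cdot;\hat p_m,\pi_m)$ over $\mathcal Q_m$ to within $1/m$, and put $w_m:=m^6-(m-1)^6$. Birkhoff's algorithm writes $w_mq_m$ as a nonnegative combination of at most $K^2$ lists. We round each coefficient up and play each list that many times.

Let $N_m\in\mathcal Q$ be the matrix of test counts accumulated over stages $1,\dots,m$, and let $\bar p_m$ be the matrix of empirical test means. Then
$$N_m\ge\sum_{j\le m}w_jq_j,\qquad N_{m,il}\ge m^5/K,\qquad |N_m|\le m^7+K^2m. \tag{5}$$
The counts $N_m$ depend on the pilot data only.

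### 5.3 Likelihood-Ratio Statistic

Define
$$S_m:=\inf_{\nu\in\mathrm{Alt}(\pi_m)}\ell_{N_m}(\bar p_m,\nu)-\ell_{N_m}(\bar p_m,\hat p_m).$$
If some cell has no test click, set $Z_m:=-\infty$. Otherwise compute a rational $Z_m$ with
$$\min\{S_m,m^6\}-1\le Z_m\le\min\{S_m,m^6\}.$$
The stage *accepts* its pattern if $Z_m\ge m^6/2$.

### 5.4 Exploitation

The evidence determines how long we exploit. Let $n_m$ be an integer in $[v_m,3v_m]$, where
$$v_m:=m^{-2}\exp\big(\max\{Z_m,m^6/2\}\big)\ge1 .$$
For $n_m$ rounds we run a fresh copy of CombUCB1. It is restricted to $F(\pi_m)$ if the stage accepts, and it uses all lists otherwise. Accepting a family of lists lets the algorithm handle ties without having to resolve them.

**Fact 5.1** (Kveton et al., 2015). *Run CombUCB1 on a nonempty family $F$ of lists, and measure regret against the best list in $F$. After any number $n\ge1$ of rounds, its regret is $O(L\sqrt{Kn\log n}+KL^2)$. If every suboptimal list in $F$ has gap at least $g\in(0,1]$, its regret is also $O(KL^2(1+\log n)/g)$. The constants are universal, and each round uses one linear maximization over $F$.*

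By Lemma 3.1(a), $F(\pi)$ is the set of maximizers of a matrix $W$ obtained by multiplying decreasing positive integer scores for the blocks. After adding a large multiple of $W$ to the objective, linear maximization over $F(\pi)$ is a single bipartite matching problem.

> **Algorithm 1.** For $m=1,2,\dots$:
>
> 1. Extend the pilot sample, and form $\hat p_m$ and $\pi_m$.
> 2. Solve (4) for $q_m$, and play the rounded allocation $w_mq_m$.
> 3. Compute $Z_m$ and $n_m$.
> 4. Run CombUCB1 for $n_m$ rounds, on $F(\pi_m)$ if $Z_m\ge m^6/2$ and on all lists otherwise.

## 6 Theoretical Guarantees of Algorithm 1

We first show that an accurate pilot estimate yields a nearly optimal allocation.

**Lemma 6.1.** *If $m\ge H$ and $\|\hat p_m-\mu\|_\infty\le2/m^2$, then $\pi_m=\pi^*$ and*
$$\mathrm{reg}(q_m;\mu)\le C^*+H/m,\qquad \Gamma(q_m;\mu,\pi^*)\ge1-H/m .$$

Information adds up across stages, so the allocations $q_m$ do not have to converge. This is why the optimal exploration need not be unique.

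**Proposition 6.2.** *There is a random integer $m_0\ge1$ with $\mathbb E[m_0^7]\le H$ such that, for all $m>m_0$, the conclusions of Lemma 6.1 hold and $Z_m\ge m^6-2m_0m^5$.*

Next, we bound the time spent exploiting a wrong pattern.

**Proposition 6.3.** *For every $\mu\in\mathcal M$ and $m\ge1$,*
$$\mathbb E\big[n_m\mathbf 1\{\text{stage }m\text{ accepts and }\mu\in\mathrm{Alt}(\pi_m)\}\big]\le3/m^2 .$$

These results give our main theorem.

**Theorem 6.4** (Asymptotic optimality in polynomial time). *For either class $\mathcal M$, every $\mu\in\mathcal M$ and every $T\ge3$, Algorithm 1 satisfies the following.*

*(i) $R_\mu(T)\le C^*\log T+H(\log T)^{5/6}$. Consequently $R_\mu(T)/\log T\to C^*$.*

*(ii) $R_\mu(T)=O\big(L\sqrt{KT}\log T+K^2L\log^2T\big)$, with a universal constant.*

*(iii) Steps 1–3 take $\mathrm{poly}(K,\log T)$ time in total over the first $T$ rounds. Each round of Step 4 requires one maximum-weight bipartite matching.*

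The algorithm is given neither $T$ nor $\Delta$. Part (iii) is stronger than a polynomial bound per round, which would allow an exponential computation to be spread over exponentially many rounds.

## 7 Illustrations

**Low click rates.** If all click probabilities are at most $0.1$, then $0.9\,C_{\rm loc}\le C^*\le C_{\rm loc}$. The known-bias constant of Lagrée et al. (2016) is at most the second sum in (2). The first sum, the cost of ordering the best items, arises only because the biases are unknown.

**Two items.** Let $K=L=2$ and $\kappa_2<1$. If $\theta_2<\theta_1$, there is one suboptimal list, and Lemma 4.1 gives $C^*=(\theta_1-\theta_2)(1-\kappa_2)/I_1$. This diverges as $\theta_2\uparrow\theta_1$, whereas $C^*=0$ at the tie. Algorithm 1 attains both values.

**High click rates.** Let $\theta=(1-\varepsilon,1-\varepsilon,1-2\varepsilon)$ and $\kappa=(1,\tfrac12)$, with $0<\varepsilon<1/2$. The only point of $\partial\mathcal Y$ raises $\theta_3$ to $1-\varepsilon$. Testing item 3 in the first position gives
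$$C^*\le\frac{\varepsilon}{d(1-2\varepsilon,1-\varepsilon)}\le\frac1{2\log2-1}<3 .$$
In contrast, the bound $d(p,v)\le(p-v)^2/(v(1-v))$ gives $C_{\rm loc}\ge1/(3\varepsilon)$. The factor $1-\theta_1$ in Theorem 4.2 is therefore tight up to a constant, and the local experiments behind (2) can be arbitrarily far from optimal.

## 8 Conclusions

Unknown position bias creates no computational barrier to asymptotically optimal ranking. The confusing alternatives are covered by a small number of sets that are convex in logarithmic coordinates, and this structure supports a policy that is optimal at every instance.

Our algorithm is designed for analysis. It relies on general convex optimization, and we have not optimized the polynomial $H$ or the exponent $5/6$. Good performance at short horizons would likely require pooling the three sets of observations.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

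(a) An optimal list omits no item that is strictly more attractive than a displayed one. It also has no two cells whose items and positions are in strictly opposite order, since a swap would improve it. Ordering its cells by $\theta_i+\kappa_l$ therefore sorts both the items and the positions. Conversely, all sorted lists have the same value, so all of them are optimal.

(b) Suppose the list displays an item with $\theta_j<\theta_L$. Replacing it by an omitted item $i\le L$ gains at least $\kappa_L\Delta\ge\Delta^2$. Otherwise every displayed attractiveness lies in $\{\theta_1,\dots,\theta_L\}$. By the proof of (a), some replacement or swap strictly improves the list, and its gain is a product of two factors that are each at least $\Delta$. ∎

### A.2 Proof of Theorem 3.2

We may assume the limit inferior is finite. Take a subsequence that attains it. Along a further subsequence, the expected number of plays of each suboptimal list $A$, divided by $\log T$, converges to some $\alpha_A$. With $q:=\sum_A\alpha_AA$, the limit inferior equals $\mathrm{reg}(q;\mu)$.

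Fix $\nu\in\Lambda$. Optimal lists of $\mu$ carry no information against $\nu$. The KL divergence between the laws of the first $T$ rounds is therefore $(D_q(\mu\|\nu)+o(1))\log T$.

Let $E$ be the event that at least $T/2$ rounds use lists that are optimal for $\mu$. Consistency gives $\mathbb P_\mu(E)\to1$ and $\mathbb P_\nu(E)\le T^{-1+o(1)}$. By data processing, the divergence is at least $(1-o(1))\log T$. Hence $q$ is feasible. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

We first show that a positive rank-one matrix agrees with $\mu$ on $\mathcal O$ if and only if it equals $\nu(y)$ with $y_e=0$ on every non-free edge.

The diagonal lies in $\mathcal O$, so agreement forces the form $\nu(y)$. If edge $s<L$ is not free, swapping items $s$ and $s+1$ preserves optimality. If edge $j>L$ is not free, so does replacing item $L$ by $j$. Thus
$$(s+1,s)\in\mathcal O\ \text{ for non-free }s<L,\qquad (j,L)\in\mathcal O\ \text{ for non-free }j>L, \tag{6}$$
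and agreement in these cells forces $y_e=0$.

Conversely, suppose $y$ vanishes on non-free edges, and let $(i,l)\in\mathcal O$. If $i>L$, then $\theta_i=\theta_L$, so $x_i=x_L$. For each free $s<L$, Lemma 3.1(a) shows that every optimal list places items $1,\dots,s$ in positions $1,\dots,s$. So no free edge separates $\min\{i,L\}$ from $l$, and $x_i=x_l$.

*Sufficiency.* Let $\nu(y)\in\Lambda$. The identity list is not optimal for $\nu(y)$, so $y\notin\mathcal Y$. Let $t\in(0,1)$ be the largest number with $ty\in\mathcal Y$. For known order, the constraints $y_s\ge-h_s$ hold along the whole segment, so the segment leaves through an upper endpoint. In both classes, therefore, $ty\in\partial\mathcal Y$. Convexity gives
$$D_q(\mu\|\nu(y))\ge D_q(\mu\|\nu(ty))\ge1 .$$

*Necessity.* Let $y\in\partial\mathcal Y$, and let $e$ be a free edge witnessing this. Move $y_e$ slightly beyond its endpoint. The resulting matrix remains in $\mathcal M$ and agrees with $\mu$ on $\mathcal O$.

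If $e<L$, the first two log-ratios in (1) now have strictly opposite signs, so a swap improves on the identity list. If $e>L$, replacing item $L$ by $e$ improves on it. All optimal lists of $\mu$ still have equal value, so the matrix lies in $\Lambda$. Letting the perturbation vanish gives $D_q(\mu\|\nu(y))\ge1$. ∎

### B.2 Proof of Theorem 4.2

*Upper bound.* Give the swap of $s$ and $s+1$ weight $1/I_s$ for each free $s<L$. Give the replacement of $L$ by $j$ weight $1/d(\mu_{jL},\mu_{LL})$ for each free $j>L$. The entries of $\nu(y)$ in cells $(s+1,s)$ and $(s,s+1)$ depend only on $y_s$, and its entry in $(j,L)$ depends only on $y_j$. At a point of $\partial\mathcal Y$, the list belonging to the witnessing edge thus contributes at least $1$ to the divergence. By Lemma 4.1 the allocation is feasible, and its regret is $C_{\rm loc}$.

*Lower bound.* For a free edge $e$, let $C_e$ be its term in (2). Let $\nu^e=\nu(y)$, where $y_e$ is the endpoint that determines the denominator of $C_e$ and all other coordinates are zero. We will show that every list $A$ satisfies
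$$(1-\theta_1)\sum_{\text{free }e}C_e\,D_A(\mu\|\nu^e)\le\mathrm{reg}(A;\mu). \tag{7}$$
By linearity, (7) then holds for all allocations. Lemma 4.1 gives $D_q(\mu\|\nu^e)\ge1$ for feasible $q$, which proves the bound.

We have
$$d(p,rp)=\int_p^{rp}\frac{v-p}{v(1-v)}\,dv .$$
When $p,rp\le\theta_1$, this lies between $p(r-1-\log r)$ and $p(r-1-\log r)/(1-\theta_1)$. Hence, when all four arguments are at most $\theta_1$,
$$(1-\theta_1)\,d(p,rp)\le\frac p{p_0}\,d(p_0,rp_0). \tag{8}$$

Put $a_s:=\theta_s-\theta_{s+1}$ and $b_t:=\kappa_t-\kappa_{t+1}$, with $\theta_{K+1}=\kappa_{L+1}=0$. Summation by parts gives
$$\mathrm{reg}(A;\mu)=\sum_{s\le K}\sum_{t\le L}a_sb_tX(s,t),\qquad X(s,t):=\min\{s,t\}-\#\{l\le t:A(l)\le s\}\ge0. \tag{9}$$
For $t\le s$, $X(s,t)$ counts the positions $l\le t$ with $A(l)>s$. For $s\le t$, it counts the items $i\le s$ that are absent from the first $t$ positions.

Fix a free $s<L$. The matrix $\nu^s$ multiplies the cells with $i>s\ge l$ by one factor and the cells with $i\le s<l$ by its reciprocal. It leaves the other cells unchanged. Compare the first kind with $(s+1,s)$ and the second with $(s,s+1)$ using (8). This gives
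$$(1-\theta_1)\,C_sD_A(\mu\|\nu^s)\le a_sb_s\max\{U/\kappa_s,\ V/\theta_s\},$$
where
$$U:=\sum_{l\le s:\,A(l)>s}\kappa_l=\kappa_sX(s,s)+\sum_{t<s}b_tX(s,t),$$
$$V:=\sum_{l>s:\,A(l)\le s}\theta_{A(l)}\le\theta_sX(s,s)+\sum_{r<s}a_rX(r,s).$$
Since $b_s\le\kappa_s$ and $a_s\le\theta_s$, the contribution of edge $s$ to (7) is at most $\sum_{\max\{r,t\}=s}a_rb_tX(r,t)$. Together, the free edges $s<L$ use each term of (9) with both indices below $L$ at most once.

For a free $j>L$, the matrix $\nu^j$ rescales only row $j$. By (8), its contribution to (7) is at most $\kappa_l(\theta_L-\theta_j)$ if $A(l)=j$, and it is zero if $j$ is not displayed. These contributions total at most
$$\sum_{l:\,A(l)>L}\kappa_l(\theta_L-\theta_{A(l)})=\sum_{s\ge L}\sum_{t\le L}a_sb_tX(s,t).$$
The two groups of terms are disjoint, which proves (7). ∎

### B.3 Proof of Lemma 4.3

If $\rho>\Delta^2/(28K^2)$, the claimed bound is negative. Assume otherwise, and put $r:=2\rho/\Delta\le\Delta/(14K^2)$. Define $u_{il}:=\log(\nu_{il}/\mu_{il})$, so that $|u_{il}|\le r$ on $\mathcal O$.

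Replace $\nu$ by the first point on the log-segment from $\mu$ to $\nu$ at which a boundary pair is tied. This increases neither $D_q(\mu\|\nu)$ nor any $|u_{il}|$. Now no boundary pair is reversed, and at least one is tied.

Write $\nu_{il}=\theta'_i\kappa'_l$ and $x_i:=\log(\theta'_i/\theta_i)$. Let $y$ be the increments of $x$ along the tree, so that $y_s=u_{s+1,s}-u_{ss}$ and $y_j=u_{jL}-u_{LL}$. Set
$$\sigma_e:=g_e-y_e,\qquad \tau_s:=\log(\kappa'_s/\kappa'_{s+1})=h_s+y_s+u_{ss}-u_{s+1,s+1}.$$
Here $\sigma_e$ is the log-ratio of $\theta'$ across edge $e$. We record three facts.

- On non-free edges, (6) gives $|y_e|\le2r$. Hence $\sigma_e\ge g_e-2r$ and $\tau_s\ge h_s-4r$.
- On free edges, $\sigma_e\ge0$ and $\tau_s\ge0$. For known order, the second inequality holds because $\nu\in\mathcal M$. Hence $-h_e-2r\le y_e\le g_e$.
- Every nonzero $g_e$ or $h_e$ is at least $\Delta$.

We claim that some free coordinate is within $6Kr$ of an endpoint that defines $\partial\mathcal Y$. There are three cases for the tied pair.

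*Items $i,j$ with $\theta_i>\theta_j$ and $i\le L$.* Along the path from $i$ to $j$, the $\sigma_e$ sum to zero and each is at least $-2r$. So each is at most $2Kr$. Some edge on the path has $g_e\ge\Delta$. Since $\Delta-2r>2Kr$, that edge is free, and $|y_e-g_e|\le2Kr$.

*Items $i,j$ with $\theta_i>\theta_j$ and $i>L$.* Then $\theta_i=\theta_L$, so edge $i$ is not free and edge $j$ is free. The tie gives $0\le\sigma_j=\sigma_i\le2r$.

*Positions $l<l'$, for unknown order.* The $\tau_s$ with $l\le s<l'$ sum to zero and each is at least $-4r$. So each is at most $4Kr$. One of these edges has $h_s\ge\Delta$. Since $\Delta-4r>4Kr$, it is free, and $|y_s+h_s|\le6Kr$.

Move this coordinate to its endpoint, clip the other free coordinates to their intervals, and set the non-free ones to zero. This produces $\tilde y\in\partial\mathcal Y$ with $\|\tilde y-y\|_\infty\le6Kr$.

We have $u_{il}=x_i-x_l+u_{ll}$, and $x_i-x_l$ is a signed sum of at most $K$ coordinates of $y$. Therefore
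$$|\log\nu_{il}-\log\nu(\tilde y)_{il}|\le7K^2r\le\Delta/2 .$$
The entries of $\nu(\tilde y)$ are at most $1-\Delta$, so those of $\nu$ are at most $(1-\Delta)e^{\Delta/2}\le1-\Delta/2$. On this range,
$$\Big|\frac{\partial}{\partial z}d(p,e^z)\Big|=\frac{|e^z-p|}{1-e^z}\le\frac2\Delta .$$
The entries of $q$ sum to $L|q|$. Lemma 4.1 now gives
$$D_q(\mu\|\nu)\ge1-L|q|\cdot\frac2\Delta\cdot7K^2r\ge1-28K^3|q|\,\rho/\Delta^2. \qquad ∎$$

### B.4 Proof of Proposition 4.4

Take a feasible $q^0$ with regret at most $C^*+1/M$. Removing optimal lists from it changes neither its feasibility nor its regret. By Lemma 3.1(b), we may therefore assume $|q^0|\le(C^*+1)/\Delta^2\le H$.

For each cell of $\mathcal O$, add an optimal list containing it, with weight $M/(8KL)$. Also add each of the $K$ cyclic lists with weight $1/(KM)$. For $M\ge H$, the result $q^1$ lies in $\mathcal Q_M$, has $|q^1|\le M/4$, and has regret at most $C^*+(L+1)/M$.

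Let $\nu\in\mathrm{Alt}(\pi^*)$. By Lemma 4.3 and Pinsker's inequality,
$$D_{q^1}(\mu\|\nu)\ge1-H\rho+\frac{M}{4KL}\rho^2\ge1-\frac{H^2KL}{M}.$$
The last expression is at least $1/2$ once $M$ exceeds a polynomial in $K/\Delta$. Dividing $q^1$ by it gives the required allocation. ∎

### B.5 Proof of Theorem 4.5

We use the ellipsoid method in the following form (Grötschel et al., 1988, Section 4.3, applied to a truncated epigraph). Let $P$ be a nonempty polytope given by rational inequalities, and let $f$ be convex and $G$-Lipschitz on $P$. Suppose $f$ can be evaluated at rational points of $P$ to any number of bits in polynomial time. Then an $\varepsilon$-minimizer in $P$ can be found in time polynomial in the encoding length of $P$, $\log(1+G)$ and $\log(1/\varepsilon)$.

(a) Treat each boundary pair separately and take the minimum. On the corresponding piece, we minimize
$$f(z)=\sum_{i,l}q_{il}\big[-p_{il}z_{il}-(1-p_{il})\log(1-e^{z_{il}})\big]$$
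subject to linear constraints and $z<0$. Let $Q:=\sum q_{il}$ and $B:=Q/\min_{i,l}q_{il}p_{il}\ge1$.

The constant matrix $z\equiv-1$ belongs to every piece and has $f\le Q$. All terms of $f$ are nonnegative, so any point with $f\le Q$ has $z\ge-B$.

Mix such a point with $z\equiv-1$, giving the latter weight $s:=\min\{1,\varepsilon/(3Q)\}$. The mixture satisfies $-B\le z\le-s$, and by convexity $f$ increases by at most $\varepsilon/3$. We may thus minimize over this polytope, on which the partial derivatives of $f$ are bounded by $Q/s$ in absolute value. Both $B$ and $s$ have polynomial encoding length.

(b) The function $\Phi_M$ is convex. It can be evaluated using (a) and one matching computation. For $q,q'\in\mathcal Q_M$ we have $q'\ge(1-KM\|q-q'\|_\infty)\,q$ entrywise. By monotonicity and homogeneity, $\min\{\Gamma,1\}$ is therefore $KM$-Lipschitz in the supremum norm on $\mathcal Q_M$, and the ellipsoid method applies.

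(c) Since $\Lambda\subseteq\mathrm{Alt}(\pi^*)$, rescaling shows that every allocation satisfies $\mathrm{reg}(q;\mu)\ge C^*\min\{\Gamma(q;\mu,\pi^*),1\}$. Hence $\Phi_M(q;\mu,\pi^*)\ge C^*$ whenever $M\ge C^*$. By Proposition 4.4, for $M\ge H$ the minimum of (4) lies in $[C^*,C^*+H/M]$. For $\varepsilon\le1$, apply (b) with $M=\lceil3H/\varepsilon\rceil$, which has polynomial encoding length, and evaluate $\Phi_M$ at the resulting point, both to accuracy $\varepsilon/3$. ∎

## C Proofs for Section 6

We regard the pilot and test observations as drawn in advance. The sequence $(\pi_m,q_m,Z_m,n_m)_{m\ge1}$ is a function of these observations and is independent of the exploitation feedback.

The following bound is uniform in $\nu$, so the parameter space need not be compact.

**Lemma C.1.** *Let $p,p',p''$ be within $\eta\le\Delta/4$ of $\mu$ in every entry. For all $q\in\mathcal Q$ and $\nu\in\mathcal M$,*
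$$\ell_q(p,\nu)-\ell_q(p,p')\ge(1-4\eta/\Delta)\,D_q(p''\|\nu)-12\eta L|q|/\Delta .$$

*Proof.* All entries of $p,p',p''$ lie in $[\Delta/2,1-\Delta/2]$. Thus $p\ge(1-4\eta/\Delta)p''$ and $1-p\ge(1-4\eta/\Delta)(1-p'')$ entrywise. It follows that
$$\ell_q(p,\nu)\ge(1-4\eta/\Delta)\big[D_q(p''\|\nu)+\ell_q(p'',p'')\big].$$
We also have $\ell_q(p'',p'')\le L|q|$. On $[\Delta/2,1-\Delta/2]^2$, both partial derivatives of the Bernoulli cross-entropy are at most $2/\Delta$ in absolute value. Hence $|\ell_q(p,p')-\ell_q(p'',p'')|\le8\eta L|q|/\Delta$. Combining the three bounds proves the lemma. ∎

### C.1 Proof of Lemma 6.1

The estimated averages of tied items, or of tied positions, differ by at most $4/m^2\le1/m$. Across different blocks of $\pi^*$, the true averages differ by at least $\Delta^2$. For $m\ge H$, the estimates across blocks are correctly ordered and differ by more than $1/m$. Hence $\pi_m=\pi^*$.

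For $q\in\mathcal Q_m$ we have $|\mathrm{reg}(q;\hat p_m)-\mathrm{reg}(q;\mu)|\le4L/m$. Lemma C.1 with $\eta=2/m^2$ gives
$$\Gamma(q;\hat p_m,\pi^*)\ge(1-H/m)\,\Gamma(q;\mu,\pi^*)-H/m, \tag{10}$$
and also the same inequality with $\hat p_m$ and $\mu$ exchanged.

Take $q$ from Proposition 4.4 with $M=m$. By (10), multiplying it by a suitable factor $1+H/m\le2$ gives a point of $\mathcal Q_m$ at which $\Gamma(\cdot;\hat p_m,\pi^*)\ge1$. Therefore
$$\Phi_m(q_m;\hat p_m,\pi^*)\le C^*+H/m .$$
Both terms of $\Phi_m$ are nonnegative, and $C^*\le H$. So $\mathrm{reg}(q_m;\hat p_m)\le C^*+H/m$ and $\Gamma(q_m;\hat p_m,\pi^*)\ge1-H/m$. The two comparisons above transfer these bounds to $\mu$. ∎

### C.2 Proof of Proposition 6.2

Call stage $m$ *bad* if $\hat p_m$ or $\bar p_m$ differs from $\mu$ by more than $2/m^2$ in some entry. The smoothing in $\hat p_m$ changes an empirical mean by at most $m^{-5}$. Given the pilot data, the test counts are fixed, and they are at least $m^5/K$ by (5). Hoeffding's inequality gives
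$$\mathbb P(\text{stage }m\text{ is bad})\le4KL\,e^{-2m/K}.$$

Let $m_0$ be the larger of the last bad stage and a deterministic integer $H_0$. We take $H_0$ polynomial in $K/\Delta$ and large enough for Lemmas 6.1 and C.1 to apply. Then
$$\mathbb E[m_0^7]\le H_0^7+4KL\sum_{m\ge1}m^7e^{-2m/K}\le H .$$

Fix $m>m_0$ and $\nu\in\mathrm{Alt}(\pi^*)$. By (5), Lemma 6.1 and $w_j\le6j^5$,
$$D_{N_m}(\mu\|\nu)\ge\sum_{m_0<j\le m}w_j(1-H/j)\ge m^6-m_0^6-Hm^5 .$$

Apply Lemma C.1 with $(p,p',p'')=(\bar p_m,\hat p_m,\mu)$ and $\eta=2/m^2$. Its multiplicative factor reduces this lower bound by at most $Hm^4$. By (5), its additive term is at most $Hm^5$. Every cell has a test click, because $\bar p_m\ge\Delta/2$. Hence
$$Z_m\ge m^6-m_0^6-H_1m^5$$
for a polynomial $H_1$ that does not depend on $H_0$. Choose $H_0\ge H_1$ and use $m_0^6\le m_0m^5$. ∎

### C.3 Proof of Proposition 6.3

On the event in question, $n_m\le3e^{Z_m}/m^2$ and
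$$Z_m\le S_m\le\ell_{N_m}(\bar p_m,\mu)-\ell_{N_m}(\bar p_m,\hat p_m).$$
Condition on the pilot data, which fixes $N_m$ and $\hat p_m$. The exponential of the right side is then the likelihood ratio of $\hat p_m$ to $\mu$ on the test sample. Its conditional expectation is $1$. ∎

### C.4 Proof of Theorem 6.4

Let $J$ be the stage in progress at round $T$. Every stage satisfies $\log n_m\ge m^6/2-2\log m\ge m^6/4$, and $n_{J-1}\le T$ if $J\ge2$. Hence, deterministically,
$$J\le\bar m:=3(\log T)^{1/6}.$$

We also claim that
$$J^6\le\log T+10\,m_0\bar m^5. \tag{11}$$
If $J\le m_0+1$, then $J^6\le(m_0+1)\bar m^5$. Otherwise Proposition 6.2 applies to stage $J-1$ and gives
$$\log T\ge(J-1)^6-2m_0\bar m^5-2\log\bar m .$$
Since $J^6\le(J-1)^6+6\bar m^5$, (11) follows.

*(i)* We divide the rounds into four groups.

**Pilot rounds.** There are at most $K\bar m^5$ of them, and each has regret at most $L$.

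**Test rounds.** Stage $m$ contributes at most $w_m\,\mathrm{reg}(q_m;\mu)+K^2L$. For $m\le m_0$ we use $\mathrm{reg}(q_m;\mu)\le Lm$, and for $m>m_0$ we use Lemma 6.1. The total is at most
$$C^*J^6+H\bar m^5+Lm_0^7 .$$
By (11) and Proposition 6.2, its expectation is at most $C^*\log T+H\bar m^5$.

**Exploitation after accepting a pattern with $\mu\in\mathrm{Alt}(\pi_m)$.** By Proposition 6.3, the expected regret is at most $\sum_m3L/m^2\le5L$.

**All other exploitation.** By (3), the family given to CombUCB1 contains an optimal list. Condition on the pilot and test data, and note that $n_m\le3e^{m^6}$. Fact 5.1 and Lemma 3.1(b) bound the expected regret of stage $m$ by $Hm^6$. For $m>4m_0$, Proposition 6.2 shows that the stage accepts $\pi^*$. Every list in $F(\pi^*)$ is optimal, so such a stage has no exploitation regret. The total is at most $H\,\mathbb E[(4m_0)^7]\le H$.

Adding the four groups gives $R_\mu(T)\le C^*\log T+H(\log T)^{5/6}$. This holds at every instance, so the policy is consistent, and Theorem 3.2 gives the limit.

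*(ii)* By (5), there are $O(K^2\bar m^7)$ pilot and test rounds, and their regret is $O(K^2L\log^2T)$. The third group again contributes at most $5L$. The fourth consists of at most $\bar m$ runs of CombUCB1 with total length at most $T$. By Fact 5.1 and the Cauchy–Schwarz inequality, their regret is $O(L\sqrt{K\bar mT\log T}+KL^2\bar m)$. The sum of these terms is within the stated bound.

*(iii)* In stage $m$, Steps 1–3 use $\mathrm{poly}(K,m)$ rounds, and all their inputs have $\mathrm{poly}(K,m)$ bits. Theorem 4.5 computes $q_m$ and $Z_m$ in $\mathrm{poly}(K,m)$ time. The same bound holds for the Birkhoff decomposition and for $n_m$, which has $O(m^6)$ bits. Summing over $m\le\bar m$ proves the first claim. The second was shown in Section 5.4. ∎
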